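# Submodular Maximization with Changing Knapsack Weights: When Can a Restart Be Avoided?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of a submodular function on $n$ points under $k$ knapsack constraints whose weights change over time. A restart after each change gives an $\Omega(1/k)$-approximation with $O(n\log n)$ oracle calls. We determine what is possible with polynomially fewer calls, when $n^t$ calls may be spent on preprocessing and solutions have at most $r$ points.

With no calls at update time one can guarantee the ratio $\max\{2^{-O(k/t)}/k,\,1/r\}$, up to a constant factor. With $2^{O(k/t)}r^{3/2}$ calls one can guarantee $\Omega(1/\sqrt{kr})$. Both results allow non-monotone functions. For $r$ up to a small power of $n$, we prove unconditional lower bounds that match both, apart from constants in the exponents and factors polynomial in $k$. They hold for monotone functions, for randomized algorithms, and even for unlimited preprocessing into $n^t$ bits.

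In particular, with polynomial preprocessing and $k=\omega(\log n)$ knapsacks with costs in $\{0,1\}$, updates with $n^{1-\varepsilon}$ calls achieve only $O(1/r)$. This is the guarantee of the best single point, while a restart achieves $1-1/e$ on the same instances. For partition constraints and curvature $\alpha$, beating $1-\alpha$ by a constant requires either an almost complete restart or preprocessing exponential in $k$.

## 1 INTRODUCTION

Summarization, sensor placement and feature selection are commonly modeled by submodular objectives. Evaluating the objective is often the expensive step, so algorithms are compared by their number of oracle calls. Limits on memory, money or regional quotas are modeled by knapsack constraints: linear cost functions $c_1,\dots,c_k$ with weights $W_1,\dots,W_k$.

In many applications the objective and the costs stay fixed while the weights change. Doskoč, Friedrich, Göbel, Neumann, Neumann and Quinzan [11] study this setting for multiple knapsacks, and ask for an update rule that keeps the static guarantee without a restart. Their rule reuses a prefix of the greedy sequence and performs well in experiments. Its worst-case cost, however, is of the same order as that of running their greedy algorithm again.

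Since the objective never changes, one may hope to study it once and then answer every change quickly. We determine how far this hope is justified.

**Literature Overview.** For a fixed number of knapsacks, Lee et al. [18] and Kulik, Shachnai and Tamir [16] give constant-factor approximations in the static setting. The $\lambda$-dGreedy algorithm of [11] handles a change of weights with $O(n(n-\chi))$ calls, where $\chi$ is the length of the reused prefix. Roostapour et al. [21] and Wigney and Neumann [23] analyze Pareto optimization under changing budgets. Klimm and Knaack [15] treat one knapsack of unknown capacity.

A different line of work lets points be inserted and deleted. For small solutions, constant ratios are then possible with very few calls per update [3, 17], and Chen and Peng [9] prove lower bounds for ratios above $1/2$. These results do not settle our question. One change of weights can affect many points at once, and all points can be queried in advance. The static query lower bounds of Li et al. [19] likewise do not allow preprocessing.

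Two lower bounds are closest to ours. Balcan and Harvey [2] construct matroids that have no small approximate sketch, but a sketch has no further access to the function. Indyk et al. [14] show that composable core-sets achieve at most $O(\log r/\sqrt r)$, but each core-set must be computed from one part of the input in isolation. We know of no earlier lower bound for this problem against algorithms that may both preprocess the whole function and query it afterwards.

**Our Contribution.** We give two update rules (Theorem 6) and show that they describe the trade-off between preprocessing, update cost and approximation ratio (Theorem 7). The lower bound is the main result. The table shows the best ratio for preprocessing $n^t$, where $t$ is a large constant, $\varepsilon\le 1/2$ is fixed, and $r$ is at most a small power of $n$.

| knapsacks | no calls per update | $n^{1-\varepsilon}$ calls per update | restart |
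|---|---|---|---|
| $1\ll k\le\log r$ | $2^{-\Theta(k)}$ | $2^{-\Theta(k)}$ | $\Omega(1/k)$ |
| $\log r\ll k\ll\log n$ | $\Theta(1/r)$ | $\Omega(1/\sqrt{kr})$ and $O(1/\sqrt r)$ | $\Omega(1/k)$ |
| $\log n\ll k$ | $\Theta(1/r)$ | $\Theta(1/r)$ | $\Omega(1/k)$ |

Thus avoiding a restart costs a factor exponential in $k$, until the size of the solution caps the loss. We also treat the partition constraints used in the sensor placement experiments of [11], and find the exact role of curvature there (Theorem 8).

Section 2 defines the model, Section 3 describes the algorithms, and Section 4 states the theorems. Section 5 discusses two applications and Section 6 concludes. All proofs are in the Appendix.

## 2 PRELIMINARIES

**Submodularity and Curvature.** Let $V$ be a set of $n\ge2$ points. We access $f\colon2^V\to\mathbb R_{\ge0}$, with $f(\emptyset)=0$, through an oracle that accepts any set, feasible or not. We write $f_S(e)=f(S\cup\{e\})-f(S)$. Logarithms are binary.

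**Definition 1 (Submodularity).** The function $f$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq V$.

Equivalently, $f_S(e)\ge f_{S\cup\{e'\}}(e)$ for all distinct $e,e'\notin S$. A non-negative submodular function is subadditive.

**Definition 2 (Curvature).** A monotone submodular function has curvature at most $\alpha\in[0,1]$ if $f_S(e)\ge(1-\alpha)f(\{e\})$ whenever $e\notin S$.

**Problem Description.** The costs $c_j$ are linear and non-negative. As in [11], every point has positive cost in some knapsack. A set $S$ is feasible for $W\in\mathbb R_{\ge0}^k$ if $c_j(S)\le W_j$ for all $j\in[k]$.

**Problem 3.** We are given a submodular function $f$, costs $c_1,\dots,c_k$ and an integer $r\le n$. Weight vectors $W$ then arrive, independently of the algorithm's random choices. For each of them, all feasible sets have at most $r$ points. After each arrival we must output a feasible set $S$. The ratio is $\beta$ if always $\mathbb E f(S)\ge\beta f(\mathrm{OPT})$, where $\mathrm{OPT}$ is an optimal set for the current weights.

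The choice $r=n$ places no restriction on the weights.

**Definition 4.** A *$(P,U)$-algorithm* makes at most $P$ oracle calls before any weights arrive, and at most $U$ calls per update. A *$(P,U)$-data structure* has unlimited access to $f$ at first, but keeps only $P$ bits and its random seed. It then makes at most $U$ calls per update.

Our algorithms use two known results for non-negative submodular functions on $m$ points.

- Under one knapsack constraint, expected ratio $1/6$ can be achieved in polynomial time with $O(m\log m)$ calls [1].
- Under the constraint $|S|\le s$, Random Greedy achieves expected ratio $1/e$ with $O(ms)$ calls [6].

The lower bounds use no external results.

## 3 ALGORITHMS

Both algorithms reduce an update to range searching. Given vectors $x(e)\in\mathbb R^k$ for $e\in V$, an *orthant* is a set $\{e:x(e)\le\theta\}$, with the inequality taken coordinatewise. Fix an integer $t\ge1$ and put
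$$H=4^{\lceil k/t\rceil}.$$

**Lemma 5.** One can compute a family of at most $n^{11t}$ subsets of $V$, called *pieces*, such that every orthant is a disjoint union of at most $H$ pieces. Given $\theta$, these pieces can be found in polynomial time.

The proof is a variant of the multi-level range searching structures of Bentley and Maurer [5] and Chan [7].

The first algorithm sorts points by the knapsack that they load most. For $j$ with $W_j>0$, let
$$E^j=\{e: c_j(e)>0,\ c_l(e)/c_j(e)\le W_l/W_j\ \text{ for all } l\in[k]\}.$$
This is an orthant for the vectors $(c_l(e)/c_j(e))_{l\in[k]}$, which do not depend on $W$. A subset of $E^j$ is feasible as soon as it satisfies knapsack $j$.

> **Algorithm 1: Lookup.**
>
> *Preprocessing.* Evaluate all singletons. For each $j$, apply Lemma 5 to the vectors $(c_l(e)/c_j(e))_l$ of the points with $c_j(e)>0$. For each piece $X$, each $e\in X$ and each integer $0\le l\le\log n$, run the algorithm of [1] on $X$ with cost $c_j$ and weight $2^lc_j(e)$. Store the solutions and their values.
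>
> *Update.* Split each $E^j$ into pieces. Return the best feasible set among the solutions stored for these pieces, the singletons and the empty set.

The second algorithm stores a short summary of each piece, and optimizes over the union of the summaries. Let $\mathcal S$ be the set of powers of two in $[1,r]$. For $s\in\mathcal S$ let
$$V(s)=\{e:c_j(e)\le W_j/s\ \text{ for all } j\in[k]\}.$$
This is an orthant for the cost vectors, and any $s$ of its points form a feasible set.

> **Algorithm 2: Merge.**
>
> *Preprocessing.* Apply Lemma 5 to the cost vectors. For each piece $X$ and each $s\in\mathcal S$, run the greedy algorithm on $X$ for $\lceil\sqrt s\,\rceil$ steps, stopping early if no point has positive marginal value. Call the result $\sigma(X,s)$. Obtain $\sigma'(X,s)$ in the same way from $X\setminus\sigma(X,s)$.
>
> *Update.* For each $s\in\mathcal S$, split $V(s)$ into pieces. Let $C_s$ be the union of $\sigma(X,s)\cup\sigma'(X,s)$ over these pieces, and run Random Greedy on $C_s$ with size bound $s$. Return the best result.

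The analysis of Merge combines the square-root bound for distributed greedy of Barbosa et al. [4] with the use of two disjoint greedy solutions, due to Gupta et al. [12].

## 4 APPROXIMATION GUARANTEES

**Theorem 6.** Let $f$ be non-negative and submodular, not necessarily monotone. Both algorithms make $k\,n^{O(t)}$ calls during preprocessing.

1. Lookup makes no calls per update and has ratio at least $\max\{1/(18kH),\,1/r\}$.
2. Merge makes $O(Hr^{3/2})$ calls per update and has ratio $\Omega(1/\sqrt{kr})$.

For comparison, a restart can assign each feasible point to one set $E^j$ that contains it and run [1] on each part. This gives ratio $1/(6k)$ with $O(n\log n)$ calls. Our main theorem shows that there is essentially nothing between these three options.

**Theorem 7.** For every $\varepsilon\in(0,1)$ there are $\gamma,C>0$ such that the following holds for all positive integers $n,k,t$ and $r\le n$. Put
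$$r'=\min\{r,\ 2^{\gamma k/t},\ n^\gamma\},$$
and consider a randomized $(n^t,U)$-algorithm or $(n^t,U)$-data structure for Problem 3 with monotone $f$.

1. If $U\le n^{1-\varepsilon}$, then its ratio is at most $C\sqrt{t/r'}$.
2. If $U\le\min\{2^{\gamma k/t},\,n^{1-\varepsilon}\}$, then its ratio is at most $Ct^4/r'$.

The hard instances have integer costs of polynomial bit length. If $k\ge Ct\log n$, all costs lie in $\{0,1\}$.

In the hard instances the weights only select a set of eligible points and bound the size of the solution. A restart therefore gives $1-1/e$, and comes within any fixed constant of this ratio with $O(n)$ calls [20]. The loss in Theorem 7 comes entirely from avoiding the restart.

As one consequence, let $r$ be unrestricted and let $n$ be large in terms of $k$. To keep a ratio $k^{-O(1)}$ with $n^{1-\varepsilon}$ calls per update, preprocessing $n^{\Theta(k/\log k)}$ is necessary and sufficient.

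The proof hides a separate optimal solution for each of more than $n^t$ weight vectors inside one function. We combine these instances using the truncation idea of Balcan and Harvey [2]. Two obstacles have to be overcome. First, a call on a large set could locate a hidden point by binary search. Second, their construction needs almost disjoint sets, whereas our eligible sets are so large that they overlap heavily. We therefore use two levels. The points form clusters, and different weight vectors use almost disjoint families of clusters. Inside a cluster, one submodular function of small total value dominates the marginal values of all hidden instances at once, and large sets reveal nothing.

In a *partition constraint*, $V$ is split into $k$ groups and $c_j$ counts the points chosen from group $j$. Exponential preprocessing is needed even here.

**Theorem 8.** There is a constant $\gamma>0$ such that the following holds for $\alpha\in(0,1]$, $\lambda\ge1$, $n\ge k\ge2$ and $P,U\ge1$. Suppose that a randomized $(P,U)$-algorithm or $(P,U)$-data structure has ratio at least $1-\alpha+\alpha/\lambda$ for monotone functions of curvature at most $\alpha$, under partition constraints with $k$ groups and weights in $\{0,1\}$. Then
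$$U\ge n/k^5\qquad\text{or}\qquad PU\ge 2^{\gamma k/\lambda^7}/k^5 .$$

Small changes of the weights do not avoid these bounds. In the instances with costs in $\{0,1\}$, one hard weight vector is reached from another by at most $kr$ steps, each changing one weight by one unit. The bounds thus carry over to such steps, with $U$ divided by $kr$.

## 5 APPLICATIONS

We interpret the theorems for constraints that arise in the two tasks of [11]. The statements concern algorithms that treat the objective as an oracle.

**Video Summarization.** Suppose that frames carry tags, and a user specifies the allowed tags and the length $r$ of the summary. Each tag is a knapsack with costs in $\{0,1\}$ and weight $0$ or $r$. With $O(\log n)$ tags, a greedy solution can be stored for every request. With $\omega(\log n)$ tags and $r\le n^\gamma$, Theorem 7 shows that no index of polynomial size gives a ratio better than $O(1/r)$ with $n^{1-\varepsilon}$ calls per request. This covers core-sets, sketches and stored greedy sequences alike.

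**Sensor Placement.** Regional quotas form a partition constraint. Let $f$ be monotone with curvature at most $\alpha$. Taking the best singletons of each region needs no calls per update, and gives
$$f(S)\ge(1-\alpha)\sum_{e\in S}f(\{e\})\ge(1-\alpha)f(\mathrm{OPT}).$$
A restart gives $1-\alpha/e-\varepsilon$ in polynomial time [22]. Now let $\omega(\log n)\le k\le n^{o(1)}$. By Theorem 8, polynomial preprocessing and $n^{1-\varepsilon}$ calls per update cannot improve on $1-\alpha$ by any constant. So $1-\alpha$ is the exact threshold for avoiding a restart.

## 6 CONCLUSION

When $k$ knapsack weights change, the value of preprocessing $n^t$ is governed by $2^{\Theta(k/t)}$. This is the loss of a rule that makes no calls, until that loss reaches $r$. It is also the number of calls needed to improve the ratio from $1/r$ to about $1/\sqrt r$. Any substantial further improvement costs almost as much as a restart (Theorems 6 and 7).

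The constants in the exponents and the factor $\sqrt k$ in the guarantee of Merge remain open. We do not claim that the exponent $7$ in Theorem 8 is optimal.

## Appendix: Missing Proofs

### Proof of Lemma 5

Let $g=\lceil k/t\rceil$. If $g>\log n$, then $H>n$ and the singletons serve as pieces. Otherwise split the coordinates into $g$ blocks of size at most $t$, and put $\omega=\lfloor n^{1/g}\rfloor+1$.

Given $\theta$, we *split* a set $X$ along a block as follows. Put $a=\lfloor|X|/(t\omega)\rfloor+1$, $Y=X$ and $X'=\emptyset$. For each coordinate $j$ of the block in turn:

1. Sort $Y$ by decreasing $x_j$, with a fixed rule for ties. Let $v$ be the number of $e\in Y$ with $x_j(e)>\theta_j$, and let $\nu_j=\lfloor v/a\rfloor$.
2. Delete the first $a\nu_j$ points of $Y$. Move the next $a-1$ points to $X'$, or all remaining points if there are fewer.

Deleted points lie outside the orthant. Since $v\le a\nu_j+a-1$, the points left in $Y$ satisfy all inequalities of the block. Moreover $|X'|\le t(a-1)\le|X|/\omega$.

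The pair $(Y,X')$ depends on $\theta$ only through the numbers $\nu_j$, whose sum is at most $|X|/a<t\omega$. So a split has at most $\binom{t\omega+t}{t}\le(3e)^tn^{t/g}$ outcomes.

Start with $V$ and the first block. After each split, recurse on $Y$ with the next block and on $X'$ with the same block. Discard empty sets, and output every set that has passed all $g$ blocks. The output sets partition the orthant.

A path of the recursion passes to $Y$ at most $g$ times. It passes to a non-empty $X'$ at most $g-1$ times, because $\omega^g>n$. Hence the depth is less than $2g$, and at most $H$ sets are output. Sets at the same depth are disjoint, so the running time is polynomial.

Over all $\theta$, a set in the recursion has at most $2(3e)^tn^{t/g}\le17^tn^{t/g}$ possible children. These can be listed by enumerating the $\nu_j$. The total number of sets is at most $17^{2gt}n^{2t}\le n^{11t}$. ∎

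### Proof of Theorem 6

The bounds on preprocessing follow from Lemma 5. We may assume $f(\mathrm{OPT})>0$.

*Lookup.* By subadditivity, the best feasible singleton has value at least $f(\mathrm{OPT})/r$.

Every $e\in\mathrm{OPT}$ lies in $E^j$ for an index $j$ that maximizes $c_j(e)/W_j$ among those with $W_j>0$. So at most $kH$ pieces cover $\mathrm{OPT}$. For some $j$ and some piece $X\subseteq E^j$, the set $O=\mathrm{OPT}\cap X$ therefore has $f(O)\ge f(\mathrm{OPT})/(kH)$.

Let $e$ maximize $c_j$ on $O$. For some integer $0\le l\le\log n$, the weight $W'=2^lc_j(e)$ satisfies $c_j(O)/2<W'\le c_j(O)\le W_j$. Partition $O$ into as few parts of cost at most $W'$ as possible. Any two parts together cost more than $W'$, so there are at most three parts. One of them has value at least $f(O)/3$. The solution stored for $X$ and $W'$ thus has expected value at least $f(O)/18$. It is feasible, because it lies in $E^j$ and satisfies knapsack $j$.

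*Merge.* We have $|C_s|\le2H\lceil\sqrt s\,\rceil$, so an update makes $\sum_sO(Hs^{3/2})=O(Hr^{3/2})$ calls.

Assign each $e\in\mathrm{OPT}$ to the largest $s\in\mathcal S$ with $e\in V(s)$, and let $O_s$ be the set of points assigned to $s$. If $s<\max\mathcal S$, each point of $O_s$ costs more than $W_j/(2s)$ in some knapsack $j$, so $|O_s|\le2ks$. If $s=\max\mathcal S$, then $|O_s|\le r\le2s$. In both cases
$$|O_s|\le n_s:=\min\{r,2ks\},\qquad\text{and}\qquad n_s\ge s.$$

Let $\mu$ be the largest value of $f(S)$ over all $s\in\mathcal S$ and $S\subseteq C_s$ with $|S|\le s$. The output has expected value at least $\mu/e$. Fix $s$, and put $\ell=\lceil\sqrt s\,\rceil\le s$ and $O'=O_s\setminus C_s$. Let $\Gamma$ and $\Gamma'$ be the unions of $\sigma(X,s)$ and of $\sigma'(X,s)$ over the pieces of $V(s)$ that meet $O'$.

Greedy gains are non-increasing. Hence a point $e\in O'\cap X$ has marginal value at most $f(\sigma(X,s))/\ell\le\mu/\ell$ with respect to $\sigma(X,s)$, and so also with respect to $\Gamma$. Since $|\Gamma|\le\ell n_s$, we get
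$$f(O'\cup\Gamma)\le\Big\lceil\frac{\ell n_s}s\Big\rceil\mu+\frac{n_s\mu}\ell\le\frac{5n_s\mu}{\sqrt s}.$$
The same bound holds for $\Gamma'$. The sets $\Gamma$ and $\Gamma'$ are disjoint and $f\ge0$, so $f(O')\le f(O'\cup\Gamma)+f(O'\cup\Gamma')$. Also $f(O_s\cap C_s)\le\lceil n_s/s\rceil\mu\le2n_s\mu/\sqrt s$. Summing two geometric series gives
$$f(\mathrm{OPT})\le12\mu\sum_{s\in\mathcal S}\min\Big\{\frac r{\sqrt s},\,2k\sqrt s\Big\}\le120\,\mu\sqrt{kr}.\qquad∎$$

### The Hard Functions

Both lower bounds use the following structure. Each scenario will correspond to one weight vector.

**Definition 9.** A *scenario system* with parameters $(N,r,b)$ consists of a partition of $V$ into *clusters* $V_i$ and a set $Z$ of $N$ *scenarios*. Each $z\in Z$ has a set $A_z$ of $r$ cluster indices and an *eligible set* $E_z\subseteq\bigcup_{i\in A_z}V_i$, with $|E_z\cap V_i|=b$ for all $i\in A_z$.

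- The system is *$(\Delta,L)$-sparse* if every non-empty $J\subseteq Z$ with $|J|\le L$ contains some $z$ with $|A_z\cap\bigcup_{z'\in J\setminus\{z\}}A_{z'}|\le\Delta$.
- It is *$\Delta$-thin* if every set of $\Delta$ points of one cluster is contained in $E_z$ for at most $\Delta$ scenarios $z$.

Conditions like thinness are familiar from lower bounds for range searching [8].

**Lemma 10.** Let $2\le\Delta\le r$ and $1\le w\le r$ be integers. Take a scenario system that is $(\Delta,L)$-sparse for $L=2rw/\Delta$. Put $\rho=w+2$. If the system is $\Delta$-thin, one may put $\rho=2\Delta^3$ instead. Then there is a random monotone submodular function $f$, with $f(\emptyset)=0$ and values in $\{0,1/w,\dots,r\}$, that has the following properties.

1. For each $z$ there is a set $O_z\subseteq E_z$, with one point in each cluster of $A_z$, such that $f(O_z)=r$.
2. Let $M,U\ge1$. Suppose that an $(M,U)$-data structure receives a uniformly random $z\in Z$ and outputs $S\subseteq E_z$ with $|S|\le r$. Then
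$$\frac{\mathbb Ef(S)}r\le\frac{3\rho\Delta}r+\frac1w+6r^4U\Big(\frac MN+\frac1b\Big).\tag{1}$$
3. For the first choice of $\rho$, every singleton has value at most $1$.

Part 2 also covers a $(P,U)$-algorithm, with $M=P\lceil\log(rw+1)\rceil$. Indeed, the seed and the list of oracle answers determine its state after preprocessing.

**Proof.** For each $z$ and each $i\in A_z$, choose a *secret* $o_{z,i}\in E_z\cap V_i$ uniformly and independently. Let $O_z=\{o_{z,i}:i\in A_z\}$. For $X\subseteq V_i$ define
$$\varphi_{z,i}(X)=\min\Big\{1,\ \frac{|X|}w+\big|X\setminus(E_z\setminus\{o_{z,i}\})\big|\Big\}.$$
This function is monotone and submodular. It equals $1$ if $|X|\ge w$, if $X\not\subseteq E_z$, or if $X$ contains the secret. Write $Z_i=\{z:i\in A_z\}$.

*Step 1: one function that dominates a cluster.* We construct a monotone submodular function $u_i$ on $V_i$ such that:

- $u_i(\emptyset)=0$, and $1\le u_i(X)\le\rho-2$ for $X\neq\emptyset$;
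- every marginal value of $u_i$ is at least the corresponding marginal value of $\varphi_{z,i}$, for every $z\in Z_i$.

For $\rho=w+2$, take $u_i(X)=\min\{|X|,w\}$. This works because the marginal values of $\varphi_{z,i}$ are at most $1$ and vanish once $|X|\ge w$.

For a thin system and $\rho=2\Delta^3$, define
$$v_i(X)=\begin{cases}\Delta&\text{if }|X|<\Delta,\\ \sum_{z\in Z_i}(1-\varphi_{z,i}(X))&\text{if }|X|\ge\Delta.\end{cases}$$
By thinness the sum has at most $\Delta$ non-zero terms. So $v_i$ is non-increasing with values in $[0,\Delta]$. Let $\delta_j=1+\Delta(\Delta-j)$ for $0\le j<\Delta$, and $\delta_j=0$ for $j\ge\Delta$. Put
$$u_i(X)=\sum_{j<|X|}\delta_j+\Delta-v_i(X).$$
A marginal value of $u_i$ at a set of size $j$ lies in $[\delta_j,\delta_j+\Delta]$. If $j<\Delta$, then $\delta_j\ge\delta_{j+1}+\Delta$ and $\delta_j\ge1$. This gives both the diminishing returns inequality and the domination at such sets. If $j\ge\Delta$, the marginal value is the sum of those of the functions $\varphi_{z,i}$, which again gives both properties. Finally, $u_i(\emptyset)=0$ and $u_i\le2\Delta+\Delta^2(\Delta+1)/2\le\rho-2$.

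*Step 2: adding the scenarios to the ground set.* For $X\subseteq V_i$ and $J\subseteq Z_i$, let
$$g_i(X,J)=\begin{cases}u_i(X)&\text{if }J=\emptyset,\\ \varphi_{z,i}(X)&\text{if }J=\{z\},\\ 1&\text{if }|J|\ge2,\end{cases}\qquad G_i(X,J)=g_i(X,J)+(\rho-1)\min\{1,|J|\}.$$
The function $G_i$ is monotone on $V_i\cup Z_i$. To see that it is submodular, we check the three kinds of pairs of added elements.

- *Two points.* For fixed $J$, the function $G_i(\cdot,J)$ is submodular.
- *A point and a scenario.* As $J$ grows, the marginal value of a point passes from that of $u_i$ to that of some $\varphi_{z,i}$, and then to $0$. By Step 1 it does not increase.
- *Two scenarios.* At $J=\emptyset$ we need $2(\rho-1)+\varphi_{z,i}(X)+\varphi_{z',i}(X)\ge u_i(X)+\rho$, which holds since $u_i\le\rho-2$. At $J\ne\emptyset$ we need $2\rho\ge G_i(X,J)+\rho$, which also holds.

*Step 3: the function $f$.* For $Q\subseteq V$ and $J\subseteq Z$, write $Q_i=Q\cap V_i$ and $J_i=J\cap Z_i$. Put $m=3\rho\Delta$ and
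$$h(Q,J)=m|J|+\sum_i\big(G_i(Q_i,J_i)-(\rho-1)|J_i|\big).$$
This function is submodular on $V\cup Z$ and monotone in $Q$.

Let $\mathrm{ov}(J)=\sum_i\max\{|J_i|-1,0\}$. Removing the scenarios given by sparsity one at a time shows that
$$\mathrm{ov}(J)\le\Delta|J|\qquad\text{for }|J|\le L.\tag{2}$$
Since $h(Q,J)=m|J|-(\rho-1)\mathrm{ov}(J)+\sum_ig_i(Q_i,J_i)$, it follows that
$$h(Q,J)\ge\Delta|J|+\sum_ig_i(Q_i,J_i)\qquad\text{for }|J|\le L.\tag{3}$$
Define
$$f(Q)=\min\Big\{r,\ \min_{|J|\le r/\Delta}h(Q,J)\Big\}.$$
This function is monotone, and its values are multiples of $1/w$. By (3) it is non-negative. Taking $J=\emptyset$ gives $f(\emptyset)=0$ and Part 3.

For submodularity, take $Q,Q'\subseteq V$. If $f(Q)=r$ or $f(Q')=r$, the inequality follows from monotonicity. Otherwise let $J$ and $J'$ attain the two minima. Then
$$f(Q)+f(Q')\ge h(Q\cup Q',J\cup J')+h(Q\cap Q',J\cap J').$$
The second term is at least $f(Q\cap Q')$. If $|J\cup J'|\le r/\Delta$, the first term is at least $f(Q\cup Q')$ by definition. If not, then $r/\Delta<|J\cup J'|\le L$, and by (3) the first term exceeds $r\ge f(Q\cup Q')$.

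*Step 4: the values in one scenario.* Sparsity, applied to pairs, gives $|A_z\cap A_{z'}|\le\Delta$ for $z\ne z'$. Take $Q=O_z$ and any $J$ with $|J|\le r/\Delta$. For $i\in A_z$ we have $g_i(Q_i,J_i)\ge1$, unless $J_i=\{z'\}$ with $z'\ne z$. There are at most $\Delta|J|$ such exceptions. So (3) gives $h(O_z,J)\ge r$, which proves Part 1.

On the other hand, suppose that $S\subseteq E_z\setminus O_z$ and $|S|\le r$. Then
$$f(S)\le h(S,\{z\})\le m+r/w.\tag{4}$$

*Step 5: an oracle call depends on few secrets.* A *probe* is a question of the form "is $o_{z,i}=e$?". We show that $f(Q)$ can be computed with at most $2r^4$ probes.

Let $T=\{i:Q_i\ne\emptyset\}$. For $i\in T$ we have $g_i(Q_i,J_i)\ge1/w$. So if $|T|\ge rw$, then $f(Q)=r$ by (3). Assume from now on that $|T|<rw$.

Call $J$ *anchored* if each $z\in J$ has more than $3\Delta$ indices $i\in A_z$ with $i\in T$ or $|J_i|\ge2$. This notion does not depend on the secrets. The empty set is anchored, and so is any union of anchored sets.

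Suppose that some $z\in J$ violates the condition, and remove it from $J$. The term $m|J|$ of $h$ decreases by $3\rho\Delta$. The term of a cluster with $Q_i=\emptyset$ and $J_i=\{z\}$ stays $0$. The term of each of the at most $3\Delta$ other clusters of $A_z$ increases by at most $\rho-1$, because $G_i$ is monotone. So $h$ does not increase. The inner minimum in the definition of $f(Q)$ is therefore attained by an anchored set.

If $J$ is anchored and $|J|\le L$, then (2) gives
$$3\Delta|J|\le|T|+\sum_{i:|J_i|\ge2}|J_i|\le rw+2\,\mathrm{ov}(J)\le rw+2\Delta|J|.$$
Hence $|J|\le rw/\Delta=L/2$. Consequently, the union of two anchored sets of size at most $L/2$ again has size at most $L/2$. By induction, the union $Z(Q)$ of all such sets has size at most $L/2\le r^2$. The minimum defining $f(Q)$ may be restricted to $J\subseteq Z(Q)$.

It thus suffices to know $\varphi_{z,i}(Q_i)$ for the at most $r^3$ pairs with $z\in Z(Q)$ and $i\in A_z$, and to know $u_i(Q_i)$ for $i\in T$. For the first choice of $\rho$, the function $u_i$ does not depend on the secrets. For the second, $u_i(Q_i)$ depends on them only if $|Q_i|\ge\Delta$, and then only through $\varphi_{z,i}(Q_i)$ for the at most $\Delta$ scenarios with $Q_i\subseteq E_z$. This adds at most $rw\Delta\le r^3$ pairs. Each value $\varphi_{z,i}(Q_i)$ is $1$ if $|Q_i|\ge w$, and otherwise is determined by fewer than $w\le r$ probes. This proves the claim.

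*Step 6: the stored bits do not help.* We use the standard method of solving many instances with the same advice (see [10, 13]). Fix the random seed. Replace each oracle call by its probes, and finally probe whether each output point is a secret of the input scenario. This takes at most $p=3r^4U$ probes. We stop every run after $p$ probes, so that this limit holds for any content of the memory.

A run on $z$ *succeeds* if some probe about a secret of $z$ is answered "yes". Let $\eta$ be the probability of success, over the secrets and $z$. Draw $z_1,\dots,z_M$ independently and uniformly, and run the update on each of them from the same memory state. By Jensen's inequality, all runs succeed with probability at least $\eta^M$.

Now fix an arbitrary $M$-bit string as the memory, independently of the secrets. Condition on the inputs and answers of the first $j-1$ runs. These runs probed at most $Mp$ scenarios, and $z_j$ is one of them with probability at most $Mp/N$. Otherwise the secrets of $z_j$ are still uniform and independent of all other secrets. Once the other secrets are fixed, the sequence of probes is fixed up to the first "yes" about $z_j$. So in this case the run succeeds with probability at most $p/b$.

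A union bound over the $2^M$ strings gives $\eta^M\le2^M(Mp/N+p/b)^M$. Hence $\eta\le2p(M/N+1/b)$. By (4) we have $\mathbb Ef(S)\le m+r/w+\eta r$. Averaging over the seed proves (1). ∎

Sparse systems are obtained at random.

**Lemma 11.** Let $A_1,\dots,A_N$ be independent samples of a random set $A$. Suppose that for any at most $L$ sets in the support of $A$, the set $A$ meets their union in at least $D$ elements with probability at most $(8N)^{-2}$. Then the family is $(2D,L)$-sparse with probability at least $2/3$.

**Proof.** Suppose that $J$ violates sparsity, and list it in any order. Each member shares at least $D$ elements with the union of its predecessors or with the union of its successors. So in this order or in its reverse, at least half of the members share at least $D$ elements with their predecessors. For a fixed sequence of $j\le L$ distinct indices, this has probability at most $2^j(8N)^{-j}$. There are at most $N^j$ sequences, and $\sum_{j\ge1}4^{-j}=1/3$. ∎

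### Proof of Theorem 7

*Parameters.* Put
$$D=\lceil256t/\varepsilon\rceil,\quad\Delta=2D,\quad K=2^{\lceil8/\varepsilon\rceil},\quad\kappa=\lfloor(k-1)/2\rfloor,\quad N=n^{t+2},$$
$$d_1=\Big\lfloor\frac{\kappa}{4DK^2}\Big\rfloor,\qquad d_2=\Big\lfloor\frac\varepsilon4\log n\Big\rfloor,\qquad d=\min\{d_1,d_2\}.$$
If $r'<\Delta$, both claims are trivial for large $C$. So assume $r'\ge\Delta$. Then $k/t\ge1/\gamma$ and $\log n\ge1/\gamma$. For $\gamma$ small enough in terms of $\varepsilon$, it follows that
$$d_1\ge100\gamma k/t,\qquad d_2\ge(\varepsilon/8)\log n\ge100\gamma\log n.$$

We build instances whose feasible sets have at most $\lfloor r'\rfloor$ points, and write $r$ for this number from now on. Then $\Delta\le r\le2^{d/100}\le n^{\varepsilon/400}$. We may assume $U\ge1$.

Let $q=\lfloor n^{\varepsilon/(4d)}\rfloor\ge2$. Since $\lfloor x\rfloor\ge\sqrt x$ for $x\ge2$, we have
$$n^{\varepsilon/8}\le q^d\le n^{\varepsilon/4}.$$
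Let $B=\min\{K^d,n\}\ge r$. If $d=d_2$, then $q=2$ and $B=n$. This is the case when $k\ge Ct\log n$.

*Patterns.* There are sets $I_1,\dots,I_B\subseteq[\kappa]$, each of size at most $d$, such that any $D$ of them cover at least $Dd/2$ positions. To see this, form each set from $d$ independent uniform draws. If $D$ given sets cover fewer positions, then at least half of their $Dd$ draws repeat an earlier draw. This has probability at most $2^{Dd}(Dd/\kappa)^{Dd/2}\le K^{-Dd}$. A union bound applies, since $\binom BD<K^{Dd}$.

*Scenarios.* Let $Z$ consist of $N$ independent uniform strings in $[q]^\kappa$. The clusters are indexed by the pairs $(i,y)$ with $i\in[r]$ and $y\in[q]^{I_i}$, and
$$A_z=\{(i,z|_{I_i}):i\in[r]\}.$$

Fix at most $r^2$ strings. If a random $z$ shares $D$ clusters with them, then there are $D$ patterns on each of which $z$ agrees with one of these strings. There are at most $r^{3D}$ ways to choose the patterns and strings, and each choice prescribes at least $Dd/2$ positions of $z$. So the probability is at most
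$$r^{3D}q^{-Dd/2}\le q^{-Dd/4}\le n^{-8t}\le(8N)^{-2}.$$
By Lemma 11, the system is $(\Delta,r^2)$-sparse with probability at least $2/3$.

The probability that some $D$ scenarios all agree on some $D$ of the $B$ patterns is at most
$$N^DB^Dq^{-(D-1)Dd/2}\le\big(n^{t+3}\,n^{-15t}\big)^D<1/3.$$
Fix a sparse $Z$ for which this does not happen.

*Points.* Each point carries a set of *demands* $(p,x)\in[\kappa]\times[q]$. It lies in $E_z$ exactly when $z_p=x$ for all its demands. Let
$$b_0=\Big\lfloor\frac n{rq^{2d}}\Big\rfloor\ge\frac{n^{1-\varepsilon/2}}{2r}\ge r^5n^{1-\varepsilon}.$$

- For Part 1, put $b=b_0$. The cluster $(i,y)$ has $b$ points, each demanding $z|_{I_i}=y$.
- For Part 2, put $b=\min\{b_0,B\}$. The cluster $(i,y)$ has one point for each $l\in[b]$ and $y'\in[q]^{I_l}$. This point demands $z|_{I_i}=y$ and $z|_{I_l}=y'$.

In both cases at most $n$ points are used, and each cluster of $A_z$ contains exactly $b$ points of $E_z$. Any remaining points form one more cluster. They demand both $(1,1)$ and $(1,2)$, so they are never eligible.

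The system for Part 2 is $\Delta$-thin. Indeed, $\Delta$ points of one cluster that lie in a common $E_z$ have distinct indices $l$. All scenarios for which they are eligible agree on these $\Delta\ge D$ patterns, so there are fewer than $D$ such scenarios.

In both parts $b\ge r^5U$. This is clear if $b=b_0$. Otherwise $b=B=K^d<n$, so $d=d_1$ and $U\le2^{\gamma k/t}\le2^d$. Then $b\ge4^d\ge r^5U$.

*Knapsacks.* One knapsack has cost $1$ for every point and weight $r$. Each position $p\in[\kappa]$ gets two more knapsacks. With $R=r+1$, the costs of a point in these two are
$$\max_xR^x\qquad\text{and}\qquad\max_xR^{q+1-x}.$$
Here $x$ ranges over the demands $(p,x)$ of the point, and both costs are $0$ if there is no such demand. In scenario $z$ the two weights are $rR^{z_p}$ and $rR^{q+1-z_p}$.

A point with a demand $(p,x)$ and $x\ne z_p$ exceeds one of these weights on its own. Any $r$ points of $E_z$ satisfy both. So the feasible sets are exactly the subsets of $E_z$ with at most $r$ points.

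If $q=2$, we use instead one knapsack for each pair $(p,x)$. Its cost is $1$ for points with this demand and $0$ for the others. Its weight is $r$ if $z_p=x$ and $0$ otherwise. The feasible sets are the same. In both cases at most $k$ knapsacks are used, and any others get zero costs.

*Conclusion.* We apply Lemma 10, noting that $2rw/\Delta\le r^2$ for $w\le r$. In either model we may take $M\le n^{t+1}$, so $M/N\le1/n\le1/b$. The last term of (1) is then at most $12r^4U/b\le12/r$.

For Part 1, take $w=\lceil\sqrt{r/\Delta}\,\rceil$ and $\rho=w+2$. The ratio is at most $13\sqrt{\Delta/r}+12/r$.

For Part 2, take $w=r$ and $\rho=2\Delta^3$. The ratio is at most $(6\Delta^4+13)/r$.

Since $\Delta=O(t/\varepsilon)$ and $r\ge r'/2$, both claims follow. ∎

### Proof of Theorem 8

Put $w=\lceil10\lambda\rceil$, $D=\lfloor(k-1)/(88w^7)\rfloor$ and $\gamma=1/(88\cdot11^7)$. Then $D+1\ge\gamma k/\lambda^7$. If $D<3$, the second alternative of the theorem is trivial. Otherwise put
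$$\Delta=2D,\quad r=\Delta w^2,\quad L=2w^3,\quad q=44w^5,\quad N=2^{D-3},\quad b=\lfloor n/k\rfloor.$$

Create $rq\le k-1$ clusters of $b$ points each, indexed by $[r]\times[q]$. Each cluster is a group of the partition constraint. The remaining points are spread over the remaining groups, which always have weight $0$.

Draw $N$ independent uniform strings $z\in[q]^r$. Let $A_z=\{(i,z_i):i\in[r]\}$, and let $E_z$ be the union of these clusters. In scenario $z$ the groups of $A_z$ have weight $1$, and all others have weight $0$.

A random $A_z$ meets the union of at most $L$ fixed sets of this form in at least $D$ clusters with probability at most
$$\binom rD\Big(\frac Lq\Big)^D\le\Big(\frac{4ew^5}q\Big)^D\le4^{-D}=(8N)^{-2}.$$
By Lemma 11 we may fix a $(\Delta,L)$-sparse system. Note that $L=2rw/\Delta$.

Let $f$ be the function of Lemma 10 with $\rho=w+2$, and define
$$f'(S)=\alpha f(S)+(1-\alpha)|S|.$$
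By Part 3 of the lemma, all marginal values of $f'$ lie in $[1-\alpha,1]$. So $f'$ has curvature at most $\alpha$. Calls to $f$ and to $f'$ are equivalent.

The set $O_z$ is feasible and $f'(O_z)=r$. Every feasible set has at most $r$ points. The assumed ratio for $f'$ therefore implies $\mathbb Ef(S)\ge r/\lambda$.

The first two terms of (1) sum to $3(w+2)/w^2+1/w\le5/w\le1/(2\lambda)$. Hence
$$\frac Ub\ge\frac1{24\lambda r^4}\qquad\text{or}\qquad\frac{MU}N\ge\frac1{24\lambda r^4}.$$
We have $b\ge n/(2k)$ and $k^4\ge r^4q^4\ge384\lambda r^4$. Also $M\le Pk$ in either model, since $rw<k$. The first case thus gives $U\ge n/k^5$. The second gives $PU\ge2^{D+1}/k^5\ge2^{\gamma k/\lambda^7}/k^5$. ∎
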